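# Derandomizing Mini-batch Block Coordinate Descent: Near-Optimal Partial Gradient Complexity for Quadratic Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a $\mu$-strongly convex average of $n$ smooth convex functions over $k$ blocks of coordinates, where a query returns one block of the gradient of one component. The mini-batch randomized block coordinate descent (MRBCD) method of Zhao et al. samples both components and blocks. We ask how fast a method can be if it samples neither. Let $L$ and $T$ be the blockwise and global smoothness constants, with $2\mu\le L\le T\le kL$. For quadratic components, no regularizer, unrestricted block size and sufficiently small relative error $\epsilon$, we show that the deterministic query complexity is

$$nk\sqrt{\frac{T/n+\min\{T,\sqrt k\,L\}}{\mu}}\;\log\frac1\epsilon,$$

up to factors polylogarithmic in $k$. The lower bound needs no span assumption. Accelerated gradient descent is therefore essentially optimal when $n=1$ or $T/L\le\sqrt k$, but can be beaten by a factor as large as $k^{1/4}$ elsewhere. For general convex components the lower bound still applies, and our method attains the bound with $k^{2/3}$ in place of $\sqrt k$.

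## 1 Introduction

Large learning problems have many samples and many parameters, and are commonly written as

$$\widehat\theta=\operatorname*{argmin}_\theta\ \mathcal F(\theta)+\mathcal R(\theta),\qquad \mathcal F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta),\tag{1.1}$$

where $\mathcal R$ is separable over $k$ blocks of coordinates. A natural unit of cost is a *partial gradient*, that is, one block of one $\nabla f_i$. Accelerated gradient descent (AGD) [11] is deterministic and uses $\mathcal O(nk\sqrt{T/\mu}\log(1/\epsilon))$ partial gradients.

One line of research lowers this cost by sampling components and reducing the variance [7, 14]. With acceleration it reaches $\mathcal O((nk+k\sqrt{nT/\mu})\log(1/\epsilon))$ [2]. Another line samples blocks and reaches $\mathcal O(nk\sqrt{L/\mu}\log(1/\epsilon))$ [12]. The MRBCD method of Zhao, Yu, Wang, Arora and Liu [18] samples both. With mini-batches of size $T/L$, it succeeds with constant probability after $\mathcal O((nk+kT/\mu)\log(1/\epsilon))$ partial gradients. Accelerated variants followed [15].

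It is natural to expect that without randomness nothing beats AGD. Woodworth and Srebro [17] proved this for $k=1$, and an elementary argument gives it for $n=1$ (Appendix B.2). We show that the expectation fails once a method can choose both indices. For quadratic components and $\mathcal R=0$, the dimension-free deterministic complexity has three regimes, determined by the MRBCD mini-batch size $T/L$. Omitting $\log(1/\epsilon)$ and logarithms of $k$, they are as follows.

| Regime | Deterministic complexity | Comparison |
|---|---|---|
| $T/L\le\sqrt k$ | $nk\sqrt{T/\mu}$ | the AGD bound |
| $\sqrt k\le T/L\le n\sqrt k$ | $nk^{5/4}\sqrt{L/\mu}$ | $k^{1/4}$ times the randomized bound of [12] |
| $T/L\ge n\sqrt k$ | $k\sqrt{nT/\mu}$ | the randomized bound of [2] |

The closest earlier result is the deterministic lower bound of [17]. Placing a copy of its instance in each block leads only to the order $nk\sqrt{L/\mu}$. To our knowledge, no larger deterministic lower bound was known in this model, and no deterministic worst-case improvement on AGD. For $n=k=T/L$, that left a gap of $\sqrt k$, and for quadratics the answer is its geometric midpoint. Other lower bounds concern whole component gradients [1], oblivious methods [3], or cyclic coordinate descent [16].

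Several ingredients come from earlier work. The lower bound uses the quadratic chain of [11], the rounds of [17], and a direct sum as in [1]. Its main new ingredient, Lemma 4.1, adapts the density-restoring technique of communication complexity [6, 13]. The method combines aggregated affine minorants [8, 14], Frank–Wolfe sparsification [5, 9], and an accelerated outer loop in the style of [10].

## 2 Notations and Assumptions

We write $\theta_j$ for block $j$ of $\theta\in\mathbb R^d$, and $\nabla_jf$ for block $j$ of $\nabla f$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\theta\|_{1,2}=\sum_j\|\theta_j\|$. The all-ones vector is $\mathbf 1$, and $P=I-\mathbf 1\mathbf 1^\top/k$. We set

$$\lambda=\lceil\log_2(2k)\rceil,\qquad \sigma_a=T/n+\min\{T,k^aL\}.$$

The notation $\widetilde\Theta$ hides powers of $\lambda$ only.

Throughout, $\mathcal R=0$. A lower bound for this case also applies to any method that handles (1.1) in general.

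**Assumption 2.1.** *Each $f_i$ is convex and has a $T$-Lipschitz gradient. Moreover, $\|\nabla_jf_i(\theta)-\nabla_jf_i(\theta')\|\le L\|\theta-\theta'\|$ whenever $\theta$ and $\theta'$ differ only in block $j$. The constants satisfy $L\le T\le kL$.*

These are the constants $L_{\max}$ and $T_{\max}$ as they are used in the proofs of [18].

**Assumption 2.2.** *$\mathcal F$ is $\mu$-strongly convex, where $0<\mu\le L/2$.*

A *query* $(i,j,\theta)$ returns $\nabla_jf_i(\theta)$ and nothing else. A deterministic method knows the parameters. Its queries and its output $\theta$ are arbitrary functions of the earlier answers. It is *$\epsilon$-accurate* if

$$\mathcal F(\theta)-\mathcal F(\widehat\theta)\le\epsilon\,[\mathcal F(0)-\mathcal F(\widehat\theta)].$$

## 3 Method

Like MRBCD, our method computes exact gradients at a snapshot point and then runs an inner loop. Translate the snapshot to $0$, and normalize $f_i(0)=0$.

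We replace sampling by greedy selection. Greedy selection seems to require full gradients, but for quadratic $f_i$ the symmetry of the Hessian gives

$$\langle\nabla f_i(x),v\rangle=\langle\nabla f_i(0),v\rangle+\langle\nabla f_i(v)-\nabla f_i(0),x\rangle.\tag{3.1}$$

If $x$ has few nonzero blocks, the right side needs few queries, even for dense $v$. We can therefore score every component cheaply and find a good block by bisection. Lemma C.1 gives an approximate version of (3.1) for general convex components.

Let $a=1/2$ for quadratic components and $a=2/3$ otherwise. Set $\sigma=2T/n+k^aL$. If $\sigma>T/48$, we simply run AGD. Otherwise we set

$$\alpha=\frac{\sigma}{kL},\qquad b=\Big\lfloor\frac{n\sigma}{2T}\Big\rfloor\ge1,\qquad\beta=\frac b{2n}.$$

### 3.1 Greedy Selection of Mini-batches and Blocks

The inner loop keeps a sparse point $x$ and affine functions $\ell_i\le f_i$, with average $\ell$. For a nonempty set $Q$ of nonzero blocks of a vector $u$, let $u^Q$ be the restriction of $u$ to $Q$, rescaled so that $\|u^Q\|_{1,2}=\|u\|_{1,2}$.

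**Algorithm 1** Inner loop with radius $U$. Each iteration either raises the minorant on a mini-batch or moves $x$ toward a one-block vector. Estimates use Lemma C.1 with $\Gamma=\sqrt kU$ and $\delta=\alpha/(2\lambda)$.

> Initialize $x=0$, $\ell_i=\langle\nabla f_i(0),\cdot\rangle$ and clock $=0$. While clock $<2\lambda$:
>
> 1. Let $u$ minimize $\ell(v)+\frac\sigma2\|v\|^2$ over $\|v\|\le U$.
> 2. Estimate $\pi=\langle\nabla\mathcal F(x),x-u\rangle$ and every $\gamma_i=f_i(x)+\langle\nabla f_i(x),u-x\rangle-\ell_i(u)$.
> 3. If the estimated mean of the $\gamma_i$ is at least the estimated $\pi$, let $\mathcal B$ index the $b$ largest estimates. For $i\in\mathcal B$, set $\ell_i=\widetilde f_i(u)+\langle\nabla f_i(u),\cdot-u\rangle$, with $\widetilde f_i(u)$ from Lemma C.1. Add $\beta$ to the clock.
> 4. Otherwise, let $Q$ be the set of nonzero blocks of $u$. Repeatedly halve $Q$, keeping the half with the smaller estimate of $\langle\nabla\mathcal F(x),u^Q\rangle$, until one block remains. Set $x\leftarrow(1-\alpha)x+\alpha u^Q$, where $u^Q=0$ if $u=0$. Add $\alpha$ to the clock.
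>
> Return $(x,\ell)$.

### 3.2 Radius Search and Acceleration

**Algorithm 2** One step from a snapshot. Doubling the radius matches it to the slope of the minorant.

> 1. Query all $\nabla f_i(0)$. Let $g_0=\nabla\mathcal F(0)$ and $\ell^0=\langle g_0,\cdot\rangle$. If $g_0=0$, return $(0,\ell^0)$.
> 2. Let $U_s=2^s\|g_0\|/(2T)$. Pair number $0$ is $(-g_0/T,\ell^0)$.
> 3. For $s=1,2,\dots$, pair number $s$ is $(0,\ell^0)$ if $U_s\ge\|g_0\|/(12\sigma)$, and otherwise is the output of Algorithm 1 with radius $U_s$. Stop at the first pair with $\|\nabla\ell\|<96\sigma U_s$.
> 4. Return a convex combination of the last two pairs with $96\sigma U_{s-1}\le\|\nabla\ell\|\le192\sigma U_{s-1}$.

**Algorithm 3** Accelerated outer loop. It starts from $\theta=0$ and restarts from the current $\theta$ after every $\lceil40\sqrt{\sigma/\mu}\rceil$ iterations.

> Initialize $z=\theta$ and $A=0$. Repeat:
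>
> 1. Let $\eta>0$ solve $192\sigma\eta^2=A+\eta$, and set $y=(A\theta+\eta z)/(A+\eta)$.
> 2. Run Algorithm 2 with snapshot $y$, and express its output $(x,\ell)$ in the original coordinates.
> 3. Set $\theta\leftarrow x$, $z\leftarrow z-\eta\nabla\ell$ and $A\leftarrow A+\eta$.

## 4 Theory

We begin with the lemma that limits what measurements such as (3.1) can achieve. It concerns a game in which a prober adaptively names pairs $(j,x)\in[k]\times\mathbb R^k$, and an adversary answers each with a real number.

**Lemma 4.1.** *There is an absolute constant $C\ge1$ with the following property. For every $k$, the adversary has a deterministic strategy for answering $q=\lfloor k/(C\lambda^3)\rfloor$ probes, after which there exist a symmetric $k\times k$ matrix $H\succeq0$ and a vector $v\in\mathbb R^k$ such that:*

1. *every probe $(j,x)$ was answered by $(Hx)_j$, and has $v_j=1$;*
2. *$H\mathbf 1=0$, $\max_jH_{jj}\le C\lambda^2$ and $\|H\|\le C\lambda^2\sqrt k$;*
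3. *$\mathbf 1^\top v=0$, $\|v\|_\infty\le C\lambda$ and $vv^\top\preceq C\sqrt k\,H$.*

We prove Lemma 4.1 in Appendix A. It splits $\mathbf 1$ into a part $v$ that is controlled by $H$ and a part $\mathbf 1-v$ that vanishes on every probed coordinate.

### 4.1 Strongly Convex Functions

**Theorem 4.2.** *There are absolute constants $c,C',\epsilon_0>0$ for which the following holds. Let $n,k\ge1$, $0<2\mu\le L\le T\le kL$ and $0<\epsilon\le\epsilon_0$. Let every block have at least $C'n(N+\sqrt{T/\mu})$ coordinates. Suppose that a deterministic method makes at most $N$ queries and is $\epsilon$-accurate on all problems with quadratic components satisfying Assumptions 2.1–2.2. Then*

$$N\ge c\,\lambda^{-4}\,nk\sqrt{\sigma_{1/2}/\mu}\,\log(1/\epsilon).$$

The proof is in Appendix B. Its idea is to build a chain of layers, each with one direction per block. To hide the next layer, the link to it must avoid every queried pair $(i,j)$. Such a link is weak by itself, because an iterate can bypass it through the avoided coordinates. The matrix $H$ penalizes this bypass. Since $H\mathbf 1=0$, it does not damp the chain.

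**Theorem 4.3.** *Suppose that Assumptions 2.1–2.2 hold and $0<\epsilon\le1/2$. The deterministic method of Section 3 is $\epsilon$-accurate after*

$$\mathcal O\big(\lambda^5\,nk\sqrt{\sigma_a/\mu}\,\log(1/\epsilon)\big)$$

*queries, in every dimension. Here $a=1/2$ for quadratic components and $a=2/3$ for general convex components.*

The proof is in Appendix C. Comparing the two theorems gives the following.

**Corollary 4.4.** *Under Assumptions 2.1–2.2, with $\epsilon\le\epsilon_0$, the dimension-free deterministic complexity for quadratic components is $\widetilde\Theta(nk\sqrt{\sigma_{1/2}/\mu}\log(1/\epsilon))$. The same holds for general convex components if $T\le\sqrt kL$ or $T\ge nk^{2/3}L$.*

For example, take $T/\mu=n$ and $T\le\sqrt kL$. MRBCD then needs $\mathcal O(nk\log(1/\epsilon))$ queries, while every deterministic method needs about $\sqrt n$ times as many.

**Remark 4.5** (Scope). For general convex components with $\sqrt kL<T<nk^{2/3}L$, the gap between $\sigma_{1/2}$ and $\sigma_{2/3}$ remains open. Theorem 4.3 does not cover nonsmooth regularizers. It counts queries, not arithmetic operations.

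### 4.2 Nonstrongly Convex Functions

Now drop Assumption 2.2. Suppose that some minimizer has norm at most $R$, and ask for absolute error $\varepsilon\le LR^2/16$. By (C.5), our method without restarts needs $\mathcal O(\lambda^5nk\sqrt{\sigma_aR^2/\varepsilon})$ queries.

Conversely, suppose that $N$ queries suffice in every dimension, and set $\mu=8\varepsilon/R^2\le L/2$. On a $\mu$-strongly convex problem, a translated and rescaled run halves any known bound on the distance to $\widehat\theta$. Start from the bound $\|\nabla\mathcal F(0)\|/\mu$. Then $nk+sN$ queries give relative error at most $4^{-s}(T/\mu)^2$. Applying Theorem 4.2 and letting $s\to\infty$ gives

$$N=\Omega\big(\lambda^{-4}nk\sqrt{\sigma_{1/2}R^2/\varepsilon}\big).$$

The two bounds again match for quadratic components, up to powers of $\lambda$.

## A Proof of Lemma 4.1

The matrix $H$ will be built from about $\sqrt k$ sparse rows, so that each probe involves only a few of them. The next lemma, proved in Appendix D, shows that an exact real measurement of a row need only disclose a few bits.

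**Lemma A.1.** *Let $k\ge2$. A sender holds $y\in\{0,\pm1\}^k$ with $\mathbf 1^\top y=0$. Vectors $x_1,\dots,x_m\in\mathbb R^k$, with $m\le k$, are presented adaptively. There is a deterministic protocol in which the sender replies to each $x_l$ with a prefix-free message, after which the transcript determines a number $\xi_l$. The messages have total length $\mathcal O(m\lambda)$. At the end, some $\widetilde y$ satisfies*

$$\operatorname{supp}\widetilde y\subseteq\operatorname{supp}y,\qquad\mathbf 1^\top\widetilde y=0,\qquad\|\widetilde y-y\|\le1/k,\qquad\langle\widetilde y,x_l\rangle=\xi_l\ \text{ for all }l.$$

If $q=0$, take $H=0$ and $v=0$. We may therefore assume $k\ge C\lambda^3$. The constant $C$ is chosen last and sufficiently large, and the implied constants below do not depend on it.

The game has finitely many rounds and perfect information. By backward induction, one player has a deterministic winning strategy. It thus suffices to fix a deterministic prober and give a randomized adversary that wins with positive probability. Set

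$$r=\lceil\sqrt k\rceil,\qquad p=1/r,\qquad D=12000\lambda,\qquad\tau=\lfloor r/(16D)\rfloor\ge1.$$

### A.1 The State

There is a hidden matrix $V\in\{0,\pm1\}^{r\times k}$. There is also a public integer matrix $W$ with $k$ columns, which initially has no rows. The *total* of a column is the sum of its entries in $V$ and $W$.

Under the prior $\nu$, the entries of $V$ are independent and take each of the values $\pm1$ with probability $p$. The adversary keeps a set $\Omega_\rho$ of candidates for each hidden row $\rho$, initially all rows that sum to zero. The *posterior* $\mathbb P$ is $\nu$ conditioned on $\prod_\rho\Omega_\rho$, so its rows are independent.

To *reveal* a quantity is to sample it from $\mathbb P$ and condition on the outcome. To *force* an entry is to condition on a chosen value. Each column is initially *live*, and may be declared *fixed* once its hidden entries are determined. A row is *$K$-spread* if

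$$\mathbb P(V_{\rho j}\ne0\text{ for all }j\in S)\le(Kp)^{|S|}\quad\text{for every set $S$ of live columns.}$$

We use the potential

$$\Phi=-\log\nu\Big(\prod_\rho\Omega_\rho\ \Big|\ \text{values of the fixed columns}\Big)\ge0.$$

Conditioning on an event of posterior probability $\pi$ adds $\log(1/\pi)$ to $\Phi$. Fixing a column with determined value $y$ subtracts $\log(1/\nu(y))$. Hence revealing and fixing columns lowers $\Phi$, in expectation, by the Kullback–Leibler (KL) divergence of their posterior from their prior.

An entry has the nonnegative characteristic function $1-2p+2p\cos t$ under $\nu$. So $0$ is a mode of every sum of entries, and initially $\Phi\le r\log(2k+1)$. Applying the same fact to the entries outside $S$ bounds the initial probability in the definition of spread by $(2p/(1-2p))^{|S|}$. Thus all rows are initially $4$-spread.

### A.2 The Strategy

The probes are divided into epochs of at most $\tau$ probes. There are $\lceil q/\tau\rceil\le r$ epochs, and each has three phases.

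**Cleanup.** Apply the following moves until neither is available.

- **(M1)** Suppose that a row $\rho$ and a live set $S$ violate $16$-spreadness. Reveal whether $V_{\rho j}\ne0$ for all $j\in S$. If so, reveal and fix the columns in $S$.
- **(M2)** Suppose that, for a live column $j$, at least $r/4$ rows have $\min_\pm\mathbb P(V_{\rho j}=\pm1)<p/2$. Reveal and fix column $j$.

Each move fixes a column or shrinks some $\Omega_\rho$, so the cleanup terminates.

**Public rows.** Split the columns just fixed into as few groups of size at most $r$ as possible. For each group, append a row to $W$ whose entries on the group make those totals equal to $1$. Make the row sum to zero by placing the fewest possible entries $\pm1$ on live columns, called *carriers*. No column serves as a carrier twice. All other entries of the row are zero.

**Probes.** On a probe $(j,x)$, first do the following if $j$ is live.

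1. Reserve $D+2$ eligible hidden rows, as defined in Section A.3.
2. Reveal the entries of column $j$ in all other rows.
3. Force the reserved entries to values in $\{0,\pm1\}$ that make the total equal to $1$, and fix $j$.

Then, for each hidden row with $V_{\rho j}\ne0$, present $e_j$ and $x$ to that row's copy of the protocol of Lemma A.1, and reveal its messages. A message depends only on that row and the public history, so the product form of the posterior is preserved. Let $\xi_\rho,\xi'_\rho$ be the two resulting numbers. Answer

$$(Px)_j+(W^\top Wx)_j+\sum_{\rho:\,V_{\rho j}\ne0}\xi_\rho\xi'_\rho.\tag{A.1}$$

The adversary *aborts* if a column shows more than $D$ revealed nonzero hidden entries, not counting forced ones. It also aborts if the number $N_{\rm fix}$ of columns fixed in cleanups exceeds $k/(8D)$.

Until then, the correction needed in any column is an integer of magnitude at most $D+2$. At most $(D+2)N_{\rm fix}\le k/4$ carriers are needed, and at most $N_{\rm fix}+q\le k/2$ columns are fixed. So carriers never run out.

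### A.3 Forcing Is Possible

Let $\mathbb P_0$ be the posterior after the current cleanup. A row $\rho$ is *eligible* for column $j$ if:

- it is zero in all columns probed earlier in this epoch;
- $\mathbb P_0(V_{\rho j}=\pm1)\ge p/2$ for both signs;
- it has at most $16Dr$ nonzero entries in fixed columns.

A fixed column has at most $2D+2\le4D$ nonzero hidden entries. The first condition therefore excludes at most $4D\tau\le r/4$ rows. The second excludes at most $r/4$, since (M2) was unavailable. The third excludes at most $4Dk/(16Dr)\le r/4$. At least $r/4\ge D+2$ rows remain.

An eligible row has sent no message in this epoch. Its law is thus its law under $\mathbb P_0$, conditioned on vanishing on the set $Z$ of columns fixed since the cleanup. Here $|Z|<\tau\le r/1024$. By $16$-spreadness, for either sign,

$$\mathbb P_0(V_{\rho j}=\pm1,\ V_{\rho Z}=0)\ge p/2-\tau(16p)^2\ge p/4,$$

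and

$$\mathbb P_0(V_{\rho j}=0,\ V_{\rho Z}=0)\ge1-16p\tau\ge1/2.$$

So every forced value has posterior probability at least $p/4$.

After forcing and fixing, the probability that the row is nonzero throughout a nonempty live set $S$ is at most

$$\max\Big\{\frac{(16p)^{|S|+1}}{p/4},\ 2(16p)^{|S|}\Big\}\le(1024p)^{|S|}.$$

Thus a row that has just been forced is $1024$-spread.

### A.4 Few Columns Are Fixed

We claim that cleanup moves do not increase $\Phi+N_{\rm fix}/32$ in expectation.

For (M1), let $\pi>(16p)^{|S|}$ be the probability of a positive outcome. The test has entropy at most $\pi\log(e/\pi)$. After a positive outcome, the columns in $S$ have KL divergence at least $|S|\log(1/(2p))$. The expected change in $\Phi$ is therefore at most

$$\pi(1-|S|\log8)\le-\pi|S|,$$

while $N_{\rm fix}$ grows by $\pi|S|$ in expectation.

For (M2), we use $\mathrm{KL}(\mathrm{Ber}(\pi)\,\|\,\mathrm{Ber}(p))\ge(p-\pi)^2/(2p)$ for $\pi\le p$. Each of the $r/4$ rows contributes at least $p/8$. By independence of the rows, the column has divergence at least $1/32$. This proves the claim.

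During a probe, the entropy of the revealed entries is offset in expectation when their column is fixed. The forced entries add at most $(D+2)\log(4/p)$ to $\Phi$. A prefix-free message adds, in expectation, at most its expected length. At most $8Dq$ vectors are presented overall, so the total length of all messages is $\mathcal O(qD\lambda)$.

The process has boundedly many steps, and $\Phi\ge0$. Summing the expected changes gives $\mathbb EN_{\rm fix}=\mathcal O(r\lambda+qD\lambda)$. By Markov's inequality,

$$\Pr\big(N_{\rm fix}>k/(8D)\big)=\mathcal O(\lambda^2/\sqrt k+1/C)\le1/4.\tag{A.2}$$

### A.5 Rows and Columns Stay Sparse

Realize the process by keeping a secret sample $V$ from the posterior. Answer all reveals from $V$. When an entry is forced, resample its row independently from the new posterior. Given the public history, $V$ then always has law $\mathbb P$.

Consider at most $r$ trials, each with conditional success probability at most $1024p$. The probability of at least $D/2$ successes is at most

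$$\binom r{D/2}(1024p)^{D/2}\le(2048e/D)^{D/2}\le k^{-3}.$$

Apply this bound to each live column in two ways.

- Initially, and after every cleanup, apply it to the $r$ independent $16$-spread rows.
- In every epoch, apply it to the at most $(D+2)\tau\le r$ resamplings, each from a $1024$-spread law.

The sample does not change during cleanups. Hence, except with probability $\mathcal O(r/k^2)$, no live column of $V$ ever has more than $D$ nonzero entries.

Each time a row is sampled, it has at least $Dr$ nonzero live entries with probability at most

$$\binom k{Dr}(1024p)^{Dr}\le(1024e/D)^{Dr}\le k^{-3}.$$

There are at most $r+q(D+2)\le k$ samplings. By the third eligibility condition, every final row therefore has at most $18Dr$ nonzero entries, except with probability $k^{-2}$.

Together with (A.2), this shows that, with positive probability, the adversary never aborts and the row bound holds. Fix such an outcome.

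### A.6 Construction of $H$ and $v$

Let $M$ be the final $V$ stacked on $W$. Then $M\mathbf 1=0$, and $M$ has at most $r+(r+k/r)\le3r$ rows. Its columns have $\ell_1$ norm at most $2D+3$, and its rows have $\ell_1$ norm at most $18Dr$. Hence $\|M\|^2\le(2D+3)\,18Dr=\mathcal O(\lambda^2\sqrt k)$.

Each final hidden row lies in $\Omega_\rho$, so it produces all the messages recorded for that row. Replace it by the vector given by Lemma A.1, which applies since the row received at most $2q\le k$ vectors. The resulting matrix $\widetilde M$ satisfies $\widetilde M\mathbf 1=0$ and $\|\widetilde M-M\|\le1$. Define

$$H=P+\widetilde M^\top\widetilde M,\qquad v=M^\top\mathbf 1.$$

A public row vanishes on every column probed before the row was created. The replacement does not enlarge supports. So (A.1) equals $(Hx)_j$. Every probed column has total $1$, which proves property 1.

Property 2 and the first two parts of property 3 follow from the facts about $M$ above. Finally, $(M-\widetilde M)x=(M-\widetilde M)Px$ gives

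$$\langle v,x\rangle^2\le3r\|Mx\|^2\le3r\big(\|\widetilde Mx\|+\|Px\|\big)^2\le6r\,x^\top Hx.\qquad\square$$

## B Proof of Theorem 4.2

We first record a version of the classical chain estimate that allows unequal weights.

**Lemma B.1.** *Let $\kappa>0$, $C_1\ge1$, $\kappa/C_1\le\omega_t\le\kappa$ and $K\ge s+1+\sqrt\kappa$. Define*

$$\psi(z)=\frac12\sum_{t=1}^Kz_t^2+\frac12\sum_{t=1}^{K-1}\omega_t(z_t-z_{t+1})^2-z_1.$$

*If $z_t=0$ for all $t>s$, then*

$$\psi(z)-\min\psi\ge\tfrac12e^{-4C_1(1+s/\sqrt\kappa)}\,[\psi(0)-\min\psi].$$

*Proof.* Let $Y_K=1$ and $Y_t=1+(1/\omega_t+1/Y_{t+1})^{-1}$. Eliminating variables from the end shows that the minimizer satisfies

$$z_1^*=1/Y_1,\qquad z_{t+1}^*=z_t^*/(1+Y_{t+1}/\omega_t).$$

By induction, $Y_t\le1+\sqrt\kappa$. Therefore $z_{t+1}^*/z_t^*\ge(1+C_1/\sqrt\kappa)^{-2}\ge e^{-2C_1/\sqrt\kappa}$.

We have $\psi(0)-\min\psi=z_1^*/2$ and $\psi(z)-\min\psi\ge\frac12\sum_{t>s}(z_t^*)^2$. Keep the first $1+\lfloor\sqrt\kappa\rfloor\ge Y_1/2$ terms of this sum. Each is at least $(z_1^*)^2e^{-4C_1(1+s/\sqrt\kappa)}$. $\square$

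Next, $N\ge nk$. Otherwise, answer as if every $f_i$ were $\frac\mu2\|\theta\|^2$. Some pair $(i,j)$ is never queried. Add to that $f_i$ a nonzero linear term supported on block $j$ and orthogonal to the output. The answers are unchanged, and the output is no better than $0$.

It now suffices to prove a bound for each of the two terms of $\sigma_{1/2}$. In both constructions, the assumed block size leaves room for all the required orthogonal vectors.

### B.1 The Term $\min\{T,\sqrt kL\}$

We may assume $n\ge2$, since for $n=1$ the other term is at least as large.

**The instance.** Let $q$ be as in Lemma 4.1, and set

$$N_0=\lfloor n(q+1)/2\rfloor,\qquad s=2\lceil N/N_0\rceil,\qquad\kappa=\frac{c_1\min\{T,\sqrt kL\}}{\lambda^2\mu},$$

where $c_1$ is a small absolute constant. Then $N_0=\Omega(nk/\lambda^3)$. Since $N\ge nk\ge N_0$, we have $s\le4N/N_0$. Let $K$ be the least even integer with $K\ge s+1+\sqrt\kappa$.

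Block $j$ will contain orthonormal vectors $o_{j,1},\dots,o_{j,K}$. Define the layers $x_t=(\langle o_{j,t},\theta_j\rangle)_{j\le k}$, and let $z_t=\mathbf 1^\top x_t/\sqrt k$. Set

$$f_i(\theta)=\frac\mu2\|\theta\|^2-\mu z_1+\frac{\mu\kappa}2\sum_{t=1}^{K-1}Q_{i,t}.$$

For even $t$, the link is $Q_{i,t}=(z_t-z_{t+1})^2$. For odd $t$, it is

$$Q_{i,t}=\frac{x_t^\top H_{i,t}x_t+x_{t+1}^\top H_{i,t}x_{t+1}}{\sqrt k}+\frac{\langle w_{i,t},x_t-x_{t+1}\rangle^2}k.$$

**The adversary.** Divide the queries into rounds of $N_0$, indexed by $t=1,3,5,\dots$. At the start of round $t$, choose the remaining vectors $o_{j,t'}$ with $t'\le t$, orthogonal to block $j$ of all earlier query points. Start a new game of Lemma 4.1 for each component $i$, and treat a query $(i,j,\theta)$ as the probe $(j,x_t)$.

- If $i$ receives at most $q$ queries in the round, call it *light*. Complete its game with dummy probes, obtain $(H,v)$, and set $H_{i,t}=H$ and $w_{i,t}=\mathbf 1-v$.
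- Otherwise, take $H_{i,t}$ from the completed game when query $q+1$ arrives. Use it for the remaining answers, and set $w_{i,t}=0$.

At least half of the components are light in each round.

At a query in round $t$, all layers after $t$ vanish, and $(w_{i,t})_j=0$. So links after $t$ contribute nothing to $\nabla_jf_i$. Link $t$ contributes $\mu\kappa k^{-1/2}(H_{i,t}x_t)_j\,o_{j,t}$, which the game supplies. All other terms are already determined. Thus every answer agrees with the final instance.

After the last round, choose the remaining $o_{j,t}$ orthogonal to block $j$ of all query points and of the output. Complete the remaining odd links with $H_{i,t}=0$ and $w_{i,t}=\mathbf 1$, and count these as light with $v=0$. The output has $z_t=0$ for $t>s$.

**Smoothness.** By Lemma 4.1, $Q_{i,t}$ is a nonnegative quadratic form in $(x_t,x_{t+1})$ of norm $\mathcal O(\lambda^2)$. Its restriction to one block has norm $\mathcal O(\lambda^2/\sqrt k)$. Each layer occurs in at most two links. Since $\mu\le L/2$, Assumptions 2.1–2.2 hold when $c_1$ is small enough.

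**The error.** Let $t$ be odd and $i$ light. Then

$$\sqrt k\,(z_t-z_{t+1})=\langle v,x_t\rangle-\langle v,x_{t+1}\rangle+\langle w_{i,t},x_t-x_{t+1}\rangle.$$

Property 3 of Lemma 4.1 gives $(z_t-z_{t+1})^2\le3C\,Q_{i,t}$. On the other hand, if $Px_t=Px_{t+1}=0$, then $Q_{i,t}\le(z_t-z_{t+1})^2$ for every $i$.

Because $H_{i,t}\mathbf 1=0$, the expression

$$\|Px_t\|^2+\|Px_{t+1}\|^2+\frac\kappa n\sum_iQ_{i,t}$$

is a quadratic form in $(Px_t,\,Px_{t+1},\,z_t-z_{t+1})$. Its minimum over the first two arguments is therefore $\omega_t(z_t-z_{t+1})^2$, with $\kappa/(6C)\le\omega_t\le\kappa$.

Different odd links involve disjoint layers, and even links depend only on $z$. Hence the minimum of $\mathcal F$ for a given $z$ is $\mu\psi(z)$, with $\omega_t=\kappa$ for even $t$. Lemma B.1 gives

$$\epsilon\ge\tfrac12\exp\Big(-24C\Big(1+\frac{4N}{N_0\sqrt\kappa}\Big)\Big).$$

For small enough $\epsilon_0$, this implies

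$$N=\Omega\big(N_0\sqrt\kappa\log(1/\epsilon)\big)=\Omega\Big(\lambda^{-4}nk\sqrt{\min\{T,\sqrt kL\}/\mu}\,\log(1/\epsilon)\Big).$$

### B.2 The Term $T/n$

Give each component its own chain, of length $K=2N+2+\lceil\sqrt{T/\mu}\rceil$:

$$f_i(\theta)=\frac\mu2\|\theta\|^2-n\mu\langle o_{i,1},\theta\rangle+\frac T{32}\sum_{t<K}\langle o_{i,t}-o_{i,t+1},\theta\rangle^2.$$

Here the $o_{i,t}\in\mathbb R^d$ are unit vectors. Within each block, their pieces are mutually orthogonal and have squared norm at most $2/k$. The Hessian of the last term has norm at most $T/4$, and its diagonal blocks have norm at most $T/(2k)\le L/2$. So Assumptions 2.1–2.2 hold.

Choose all $o_{i,1}$ in advance. Each component has its own rounds, consisting of $\lceil k/2\rceil$ queries to it. When the last query of its round $t$ arrives, choose $o_{i,t+1}$ orthogonal to all query points so far. Spread it evenly over the blocks not used by the preceding queries of that round; there are at least $k/2$ of them. The answers to those preceding queries do not depend on $o_{i,t+1}$, and the last query can now be answered. At the end, choose all remaining vectors orthogonal to the query points and the output.

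If component $i$ receives $N_i$ queries, the output involves at most $s_i\le1+2N_i/k$ vectors of its chain. The mean of the $s_i$ is at most $3N/(nk)$.

The function $\mathcal F$ is a direct sum of $n$ copies of $\mu\psi$, with all weights equal to $\kappa=T/(16n\mu)$, and a multiple of the squared norm on the orthogonal complement. Lemma B.1 and Jensen's inequality give

$$\epsilon\ge\tfrac12\exp\Big(-4\Big(1+\frac{3N}{nk\sqrt\kappa}\Big)\Big).$$

Thus $N=\Omega(nk\sqrt{T/(n\mu)}\log(1/\epsilon))$. $\square$

## C Proof of Theorem 4.3

If $\sigma>T/48$, then $T=\mathcal O(\sigma_a)$ and AGD suffices. Assume from now on that $\sigma\le T/48$. Then $L\le\sigma\le2\sigma_a$.

Any vector $h$ is a convex combination of one-block vectors of norm $\|h\|_{1,2}$. Convexity and block smoothness therefore give

$$0\le f_i(x+h)-f_i(x)-\langle\nabla f_i(x),h\rangle\le\tfrac L2\|h\|_{1,2}^2.\tag{C.1}$$

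**Lemma C.1.** *Suppose that $f_i(0)=0$ and that $\nabla f_i(0)$ is known.*

1. *For any $u$, $k$ queries give a number $\widetilde f_i(u)\in[f_i(u)-L\|u\|^2/2,\ f_i(u)]$.*
2. *Let $x$ have at most $m$ nonzero blocks, let $\|x\|_{1,2},\|v\|_{1,2}\le\Gamma$, and let $0<\delta<1$. Then $\mathcal O(m+\delta^{-2})$ queries determine $f_i(x)$ and $\langle\nabla f_i(x),v\rangle$ to within $\delta L\Gamma^2$. For quadratic $f_i$, $\mathcal O(m)$ queries determine them exactly.*

*Proof.* Consider a path of one-block steps $h_l$. One query per step gives the sum of the first-order terms. By (C.1), this sum underestimates the change in $f_i$ by at most $\frac L2\sum_l\|h_l\|^2$. Taking one step per block proves part 1.

For part 2, use steps of length at most $\delta^2\Gamma$. From any point $y$, at most $m+\delta^{-2}$ steps then give $f_i(y+x)-f_i(y)$, with an error in $J=[0,\delta^2L\Gamma^2/2]$. Taking $y=0$ gives $f_i(x)$. Next,

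$$f_i(x+\delta v)-f_i(x)=[f_i(\delta v+x)-f_i(\delta v)]-[f_i(x)-f_i(0)]+[f_i(\delta v)-f_i(0)].$$

Estimate the first two brackets by paths. Replace the left side and the last bracket by their linearizations. The four errors lie in $J$, and two occur with each sign. Dividing by $\delta$ proves the claim.

For quadratics, use (3.1) and $f_i(x)=\frac12\langle\nabla f_i(x)+\nabla f_i(0),x\rangle$. $\square$

### C.1 The Inner Loop

Put $E=\sigma U^2=\alpha L\Gamma^2$. All the vectors $x$, $u$ and $u^Q$ have $\|\cdot\|_{1,2}$ norm at most $\Gamma$. So each estimate from part 2 of Lemma C.1 has error at most $E/(2\lambda)$. The quantity $\langle\nabla f_i(x),x\rangle$ is queried exactly. Hence $\pi$ and each $\gamma_i$ are known to within $E$.

Define

$$\mathcal D(\ell)=\min_{\|v\|\le U}\ \ell(v)+\tfrac\sigma2\|v\|^2,\qquad G=\mathcal F(x)-\mathcal D(\ell).$$

With $\bar\gamma$ the mean of the $\gamma_i$, we have

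$$\bar\gamma+\pi=\mathcal F(x)-\ell(u)\ge G.\tag{C.2}$$

**Mini-batch step.** Let $e_i=f_i(u)-\ell_i(u)$. Convexity gives $e_i\ge\gamma_i$. Since $f_i-\ell_i$ is nonnegative and $T$-smooth, $\|\nabla f_i(u)-\nabla\ell_i\|^2\le2Te_i$.

The updated functions are minorants by Lemma C.1. Let $\ell'$ be the new average. Strong convexity of the problem defining $\mathcal D$ gives

$$\begin{aligned}\mathcal D(\ell')-\mathcal D(\ell)&\ge\ell'(u)-\ell(u)-\frac{\|\nabla\ell'-\nabla\ell\|^2}{2\sigma}\\&\ge\frac1n\sum_{i\in\mathcal B}\Big(e_i-\frac{LU^2}2-\frac{bT}{n\sigma}e_i\Big)\ge\beta(\bar\gamma-3E).\end{aligned}$$

The last step uses $bT/(n\sigma)\le1/2$, $L\le\sigma$, and the fact that the mean of $\gamma_i$ over $\mathcal B$ is at least $\bar\gamma-2E$.

**Block step.** When $Q$ is split into $Q'$ and $Q''$, the vector $u^Q$ is a convex combination of $u^{Q'}$ and $u^{Q''}$. So each halving raises $\langle\nabla\mathcal F(x),u^Q\rangle$ by at most $E/\lambda$. There are at most $\lambda$ halvings. By (C.1), the step lowers $\mathcal F(x)$ by at least

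$$\alpha(\pi-E)-2\alpha^2L\Gamma^2=\alpha(\pi-3E).$$

**Progress.** By (C.2), whichever of $\bar\gamma$ and $\pi$ is selected is at least $G/2-2E$. With $\zeta\in\{\alpha,\beta\}$ the clock increment, the new gap satisfies

$$G'-10E\le(1-\zeta/2)(G-10E).$$

Algorithm 2 uses only radii $U\ge\|g_0\|/(2T)$. So initially $G\le U\|g_0\|\le2TU^2\le2kE$. At termination, $G\le10E+2ke^{-\lambda}E\le11E$. Since $\mathcal D(\ell)\le\ell(0)-U\|\nabla\ell\|+E/2$, the output satisfies $\ell\le\mathcal F$ and

$$\mathcal F(x)\le\ell(0)-U\|\nabla\ell\|+12\sigma U^2.\tag{C.3}$$

**Cost.** We have $\beta\ge\sigma/(8T)\ge\alpha/8$. So there are $\mathcal O(\lambda/\alpha)$ iterations, and $x$ always has $\mathcal O(\lambda/\alpha)$ nonzero blocks.

There are $\mathcal O(\lambda/\beta)$ mini-batch updates, each using $2bk$ queries. Together they cost $\mathcal O(\lambda nk)$.

Each iteration also uses $\mathcal O(n\lambda)$ estimates. These cost $\mathcal O(n\lambda^3\alpha^{-2})$ in total for quadratics, and $\mathcal O(n\lambda^4\alpha^{-3})$ in general. Since $1/\alpha\le k^{1-a}$, Algorithm 1 uses $\mathcal O(\lambda^4nk)$ queries in both cases.

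### C.2 The Radius Search

Pair number $s$ satisfies (C.3) with $U=U_s$. For $s=0$, this is the usual descent inequality. For the pair $(0,\ell^0)$, it follows from $U_s\ge\|g_0\|/(12\sigma)$.

Pair $0$ has $\|\nabla\ell\|\ge96\sigma U_0$, because $\sigma\le T/48$. The search stops at the latest when it reaches $(0,\ell^0)$. It therefore calls Algorithm 1 at most $\lambda$ times.

Let $U=U_{s-1}$ at termination. The last two pairs both satisfy

$$\ell\le\mathcal F,\qquad\mathcal F(x)+U\|\nabla\ell\|\le\ell(0)+48\sigma U^2.$$

These conditions are convex in $(x,\ell)$. One slope has norm at least $96\sigma U$, and the other has norm less than $192\sigma U$. By continuity, the convex combination in Step 4 exists. It satisfies

$$\mathcal F(x)\le\ell(0)-\frac U2\|\nabla\ell\|\le\ell(0)-\frac{\|\nabla\ell\|^2}{384\sigma}.\tag{C.4}$$

### C.3 The Outer Loop

Write $g=\nabla\ell$. By (C.4) at the snapshot $y$, and by $\ell\le\mathcal F$,

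$$\begin{aligned}(A+\eta)\mathcal F(x)&\le A\ell(\theta)+\eta\ell(z)-\tfrac{\eta^2}2\|g\|^2\\&\le A\mathcal F(\theta)+\eta\mathcal F(\widehat\theta)+\tfrac12\|z-\widehat\theta\|^2-\tfrac12\|z-\eta g-\widehat\theta\|^2.\end{aligned}$$

So $A[\mathcal F(\theta)-\mathcal F(\widehat\theta)]+\frac12\|z-\widehat\theta\|^2$ never increases. Each iteration raises $\sqrt A$ by at least $1/(2\sqrt{192\sigma})$. After $t$ iterations from $\theta^{(0)}$,

$$\mathcal F(\theta)-\mathcal F(\widehat\theta)\le384\,\sigma\|\theta^{(0)}-\widehat\theta\|^2/t^2.\tag{C.5}$$

By strong convexity, $\lceil40\sqrt{\sigma/\mu}\rceil$ iterations halve the objective gap. Each iteration costs $\mathcal O(\lambda^5nk)$ queries, and $\lceil\log_2(1/\epsilon)\rceil$ such runs complete the proof. $\square$

## D Proof of Lemma A.1

We use determinant-increasing exchanges, as in the construction of barycentric spanners [4].

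Let $S=\operatorname{supp}y$. The sender privately keeps a vector $\widetilde y$ supported in $S$, initially $y$. The public state consists of a matrix $X$ with $k$ columns, the vector $X\widetilde y$, and a set $I\subseteq S$. Initially $X$ has no rows and $I$ is empty. We maintain three properties:

- the column submatrix $X_I$ is square and invertible;
- all entries of $X_I^{-1}X_S$ have magnitude at most $k$;
- every vector presented so far agrees on $S$ with a known combination of the rows of $X$.

Given a new vector $x$, subtract the combination of rows of $X$ that makes it vanish on $I$, and call the result $x'$. It suffices to communicate $\langle\widetilde y,x'\rangle$. If $x'_S=0$, the sender says so.

Otherwise, the sender announces an index $j\in S$ maximizing $|x'_j|$. It also announces the nearest multiple of $k^{-4}$ to $\langle\widetilde y,x'\rangle/x'_j\in[-2k,2k]$. This takes $\mathcal O(\lambda)$ bits.

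Let $h$ equal $1$ at $j$, equal $-X_I^{-1}X_j$ on $I$, and vanish elsewhere. Then

$$Xh=0,\qquad\langle h,x'\rangle=x'_j,\qquad\|h\|\le k^2.$$

Adding a multiple of $h$ to $\widetilde y$ makes the announced value exact. This preserves all earlier answers and moves $\widetilde y$ by at most $1/(2k^2)$.

Append $x'$ to $X$ and $j$ to $I$. While some entry of $X_I^{-1}X_S$ has magnitude greater than $k$, the sender announces the corresponding column exchange, using $\mathcal O(\lambda)$ bits. A flag marks the end of the message.

To count the exchanges, consider the ratio

$$\max_{I'\subseteq S,\ |I'|=|I|}\frac{|\det X_{I'}|}{|\det X_I|}.$$

It starts at $1$ and is always at least $1$. Appending a row multiplies the denominator by $|x'_j|$. By Laplace expansion, it multiplies the largest numerator by at most $k|x'_j|$. By Cramer's rule, each exchange divides the ratio by more than $k$. There are thus no more exchanges than presented vectors.

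Finally, process the vector $\mathbf 1$ just before $x_1$, as part of the first message. Its value $0$ is transmitted exactly and preserved afterwards. The total length is $\mathcal O(m\lambda)$, and $\|\widetilde y-y\|\le(m+1)/(2k^2)\le1/k$. $\square$
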